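# Matching Lower and Upper Bounds for Penalized Kinetic Langevin Splitting Schemes on a Truncated Gaussian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chada and Yu proved that the BAOAB and ABOBA schemes, applied to a penalized surrogate of a constrained target, reach Wasserstein-1 error $\varepsilon$ in $\widetilde O(\varepsilon^{-4})$ steps. We determine the best possible exponent for a standard Gaussian restricted to a shifted orthant of $\mathbb R^p$, with a diagonal Bregman penalty. As in their analysis, we require the sampling error plus the approximation error to stay below $\varepsilon$ from some step on. We allow every penalty parameter, every friction $\gamma\geq1$, and every step size below a fixed fraction of the linear stability limit.

If one tuning must serve all penalty weights in $[1,4]$, the complexity is $\widetilde\Theta(\varepsilon^{-5/4})$. If the tuning may depend on the weights and $p\geq3$, it is $\widetilde\Theta(\varepsilon^{-(5p-3)/(4p-2)})$ for almost all weights, including an explicit choice. The lower bounds also hold on compact boxes of side at least $C\log(1/\varepsilon)$. On the orthant, at fixed friction and with a polynomially small penalty parameter, they hold for the actual error as well. The obstruction is the heat produced by numerical collisions with the penalty wall.

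**Keywords**: Constrained sampling, Splitting schemes, Lower bounds, Wasserstein complexity, Diophantine approximation

## 1 Introduction

Many statistical models confine their parameters to a convex set $\mathcal K\subset\mathbb R^p$, and lead to a target $\nu\propto e^{-f}\mathbf 1_{\mathcal K}$. A gradient method cannot see the indicator. A common remedy is to sample instead from the surrogate
$$\nu^\lambda\propto e^{-U^\lambda},\qquad U^\lambda=f+\frac{d_{\mathcal K}}{2\lambda^2},$$
where $d_{\mathcal K}$ is comparable to the squared distance to $\mathcal K$. One then discretizes the kinetic Langevin dynamics
$$dX_t=V_t\,dt,\qquad dV_t=-\nabla U^\lambda(X_t)\,dt-\gamma V_t\,dt+\sqrt{2\gamma}\,dB_t .$$

Chada and Yu [1] use the BAOAB and ABOBA splittings [3], and call the resulting algorithms CBAOAB and CABOBA. With $\lambda\asymp\varepsilon$, $\gamma\asymp1/\lambda$ and step size $h\asymp\varepsilon^3$, they obtain $\mathsf W_1$ error $\varepsilon$ in $\widetilde O(\varepsilon^{-4})$ steps. Their experiments succeed with far larger steps and with $\gamma=2$. They identify the jump of $\nabla^2U^\lambda$ across $\partial\mathcal K$ as the obstacle to a sharper analysis. We compute what this jump costs for a truncated Gaussian.

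### 1.1 Splitting Schemes at a Wall

The mechanism can be described informally. Let $\kappa\asymp h/\lambda$ be the step size multiplied by the frequency of the penalty. A particle that leaves $\mathcal K$ returns after about $N=\pi/(2\arcsin(\kappa/2))$ steps. Its energy changes by a relative amount of order $\kappa^2\|N\|$, where $\|N\|$ is the distance from $N$ to the nearest integer.

The sign of this change depends on where the wall falls within a step. Its first-order effect averages out, while its second-order effect heats the chain. This suggests a bias of order $\lambda+\kappa^4\|N\|^2$ at fixed friction. Taking $\lambda\asymp\varepsilon$ and $\kappa\asymp\varepsilon^{1/4}$ then gives $h\asymp\varepsilon^{5/4}$.

To do better, one must make $N$ nearly an integer at all walls at once. When the walls differ in stiffness, this is a problem of simultaneous Diophantine approximation.

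### 1.2 Other Related Works

Penalized Langevin algorithms were analyzed in [4, 5]. Yu, Zhang and Yu [2] obtain $\widetilde O(\varepsilon^{-8/3})$ steps in $\mathsf W_1$ with a kinetic randomized midpoint method. They also bound the approximation error from below by a multiple of $\lambda$. Xin and Zhang [6] reach $\widetilde O(\varepsilon^{-1})$ for Moreau–Yosida smoothing of Lipschitz functions, a class that excludes hard constraints.

Bou-Rabee [7] proves that Strang splittings cannot accelerate uniformly over smooth strongly convex potentials. That worst-case statement does not determine the complexity for penalized targets. None of these works bounds the exponent of $\varepsilon$ for CBAOAB or CABOBA from below.

Several of our ingredients have precedents. For $\kappa^2=2$, the noiseless collision recursion is the elastic impact scheme of Paoli and Schatzman [8]. Leimkuhler, Sharma and Tretyakov [9] show that averaging over the collision time within a step raises the order of integrators that reflect exactly. Treating energy error as work in Crooks' reversal identity [10] is due to Sivak, Chodera and Crooks [11]. Entropy production of numerical schemes is studied in [12].

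### 1.3 Contributions

All results concern the truncated Gaussians of Assumption 2.1 and the tunings of Assumption 2.2.

- We prove a lower bound on the bias that holds for every friction $\gamma\geq1$ and needs no contraction (Theorem 3.1).
- On the orthant, at fixed friction and for small $h/\lambda$ and $\lambda$, we determine the bias up to logarithms. We also prove a mixing rate, per unit time, that does not depend on $\lambda$ (Theorem 3.2).
- We deduce the matching complexities in Table 1 (Corollaries 3.1–3.3).

| Algorithm | Complexity in $\mathsf W_1$ | Setting | Reference |
|---|---|---|---|
| CBAOAB, CABOBA | $\widetilde O(\varepsilon^{-4})$ | convex bodies | [1] |
| Kinetic randomized midpoint | $\widetilde O(\varepsilon^{-8/3})$ | convex bodies | [2] |
| CBAOAB, CABOBA | $\widetilde\Theta(\varepsilon^{-5/4})$ | orthant, one tuning for all weights | Corollary 3.1 |
| CBAOAB, CABOBA | $\widetilde\Theta(\varepsilon^{-(5p-3)/(4p-2)})$ | orthant, $p\geq3$, almost all weights, adapted tuning | Corollary 3.2 |

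*Table 1. The last two rows are optimal over tunings satisfying Assumption 2.2, for accuracy in the sense of Definition 2.1.*

### 1.4 Outline

Section 2 gives the setting, Section 3 the results, and Section 4 the remaining questions. The proofs are in Appendix A.

### 1.5 Notation

We write $x_+=\max(x,0)$, $\|t\|=\operatorname{dist}(t,\mathbb Z)$ and $\Lambda=\log(1/h)$. Positive constants $c,C$ may change between occurrences, and $\asymp$ denotes comparability up to such constants. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log(1/\varepsilon)$ as $\varepsilon\to0$ with $p$ fixed.

## 2 Background Material & Algorithms

**Assumption 2.1.** The potential is $f(\theta)=|\theta|^2/2$, and $\mathcal K=[-R,1]^p$ with $1\leq R\leq\infty$. The penalty is
$$d_{\mathcal K}(\theta)=\min_{\theta'\in\mathcal K}(\theta-\theta')^\top Q(\theta-\theta'),\qquad Q=\operatorname{diag}(a_1,\dots,a_p),\quad a_i\in[1,4].$$

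We call $R=\infty$ the orthant case. The potential $U^\lambda$ is $1$-strongly convex and $M^\lambda$-smooth, with $M^\lambda=1+\max_ia_i/\lambda^2$.

**Remark 2.1.** This is the Bregman envelope of [2]. It satisfies the penalty assumption of [1] with $c_1=1$ and $c_2=4$. In [1] the displacement of the Bregman projection is measured in the Euclidean norm. That convention produces the same penalty $\sum_ia_i(\theta_i-1)_+^2$ on $(-\infty,1]^p\times\mathbb R^p$, if $Q^{-1}$ couples coordinates $i$ and $p+i$ through the block $\left(\begin{smallmatrix}1&\sqrt{a_i-1}\\ \sqrt{a_i-1}&a_i\end{smallmatrix}\right)$. Our orthant lower bounds therefore cover both conventions.

**Assumption 2.2.** The tuning satisfies $\gamma\geq1$ and $h\sqrt{M^\lambda}\leq\bar\kappa$, for a fixed $\bar\kappa<2$.

The value $2$ is the linear stability limit. The step-size condition of [1] implies $h\sqrt{M^\lambda}<1/2$ and $\gamma>2\sqrt{M^\lambda}$, so it is a special case.

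### 2.1 Constrained Splitting Schemes

Put $\eta=e^{-\gamma h}$ and $\sigma=\sqrt{1-\eta^2}$. With $\xi$ a standard Gaussian vector, let
$$\mathcal A_t(\theta,v)=(\theta+tv,v),\quad \mathcal B_t(\theta,v)=(\theta,v-t\nabla U^\lambda(\theta)),\quad \mathcal O(\theta,v)=(\theta,\eta v+\sigma\xi).$$
A CBAOAB step is $\mathcal B_{h/2}\mathcal A_{h/2}\mathcal O\mathcal A_{h/2}\mathcal B_{h/2}$, and a CABOBA step is $\mathcal A_{h/2}\mathcal B_{h/2}\mathcal O\mathcal B_{h/2}\mathcal A_{h/2}$. Both start at the origin with a standard Gaussian velocity. We write $\nu_n$ for the law of the $n$-th position. Every statement below holds for both schemes.

The asymptotic bias is $\mathsf b=\limsup_n\mathsf W_1(\nu_n,\nu)$. We compare it with the *collision defect*
$$\mathsf D=\max_i\kappa_i^4\|N_i\|^2,\qquad \kappa_i=\frac{h\sqrt{a_i}}{\lambda},\qquad N_i=\frac{\pi}{2\arcsin(\kappa_i/2)} .$$

### 2.2 Accuracy in Wasserstein Distance

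**Definition 2.1.** A tuning $(\lambda,h,\gamma,n)$ is *$\varepsilon$-accurate* if it satisfies Assumption 2.2 and
$$\mathsf W_1(\nu_k,\nu^\lambda)+\mathsf W_1(\nu^\lambda,\nu)\leq\varepsilon\qquad\text{for all }k\geq n .$$

This is the form of guarantee proved in [1]. When the tuning may depend on the weights, we use the following condition.

**Assumption 2.3.** We have $p\geq3$, and the numbers $\alpha_i=\sqrt{a_1/a_i}$ satisfy:

1. For some $c>0$ and all integers $t\geq1$, $\max_i\|t\alpha_i\|\geq c\,t^{-1/(p-1)}/\log(2t)$.
2. For all positive integers $j,k$, $\alpha_2\neq\sin(\pi/2j)/\sin(\pi/2k)$.

**Remark 2.2.** By the Borel–Cantelli lemma, almost all weights satisfy Assumption 2.3. So does $a_i=4^{(i-1)/p}$. In that case the $\alpha_i$ form a basis of the real field $\mathbb Q(2^{1/p})$, so condition 1 holds even without the logarithm [13, Chapter II]. This field is not normal, so it lies in no cyclotomic field, which gives condition 2.

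## 3 Main Results

### 3.1 A Lower Bound for Every Friction

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold. There are $c,C,h_0>0$, depending only on $\bar\kappa$, such that if $h\leq h_0$ and $C\Lambda\leq R\leq\infty$, then*
$$\mathsf b+\lambda\ \geq\ \frac{c\,\mathsf D}{\gamma^4\Lambda^3}.$$

The proof estimates the entropy produced by the stationary chain in two ways. A virial identity bounds it from above by the error in the position law. Collisions bound it from below, because their energy error cannot be read from the endpoints of a path.

### 3.2 Convergence Analysis at Fixed Friction

**Theorem 3.2.** *Let Assumption 2.1 hold with $R=\infty$, and fix $\gamma\geq1$. There are $c,C,\kappa_0,\lambda_0>0$, depending only on $\gamma$, such that the following holds when $h/\lambda\leq\kappa_0$ and $\lambda\leq\lambda_0$.*

*(a) For every $n$,*
$$\mathsf W_1(\nu_n,\nu)\leq Cp\big(e^{-cnh}+\Lambda^5(\lambda+\mathsf D)\big).$$

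*(b) If also $\lambda\leq\Lambda^{-70}$, then $\mathsf b\geq c\Lambda^{-34}(\lambda+\mathsf D)$.*

Part (b) says that penalization and discretization errors cannot cancel at fixed friction, beyond logarithmic factors. We have not optimized the logarithms.

### 3.3 Complexity

**Corollary 3.1.** *Let Assumption 2.1 hold, and let $\varepsilon$ be small.*

*(a) Let $C\log(1/\varepsilon)\leq R\leq\infty$. A tuning that is $\varepsilon$-accurate for all weights in $[1,4]^p$ has $n=\widetilde\Omega(\varepsilon^{-5/4})$.*

*(b) For $R=\infty$, such a tuning is given by $\gamma=2$, $\lambda=\varepsilon/\log^6(1/\varepsilon)$, $h=\lambda^{5/4}$ and some $n=\widetilde O(\varepsilon^{-5/4})$.*

Knowing the weights helps, by an amount that vanishes as the dimension grows.

**Corollary 3.2.** *Fix weights satisfying Assumptions 2.1 and 2.3, and let $\varepsilon$ be small.*

*(a) If $C\log(1/\varepsilon)\leq R\leq\infty$, every $\varepsilon$-accurate tuning has $n=\widetilde\Omega(\varepsilon^{-(5p-3)/(4p-2)})$.*

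*(b) If $R=\infty$, some $\varepsilon$-accurate tuning with $\gamma=2$ has $n=\widetilde O(\varepsilon^{-(5p-3)/(4p-2)})$.*

**Corollary 3.3.** *Let $R=\infty$, and fix $\gamma\geq1$ and $\varsigma>0$. Consider tunings that satisfy Assumption 2.2 and $\lambda\leq\varepsilon^\varsigma$. The lower bounds of Corollaries 3.1 and 3.2 remain true if accuracy only means $\mathsf W_1(\nu_k,\nu)\leq\varepsilon$ for all $k\geq n$.*

**Remark 3.1.** For these targets the approximation error is $O(\lambda)$ uniformly in $R$, so the argument of [1] gives $\widetilde O(\varepsilon^{-4})$ uniformly in $R$. Corollary 3.1 rules out an improvement to $\operatorname{poly}(R)\,\varepsilon^{-\alpha}$ with $\alpha<5/4$, for tunings that do not depend on the weights. Since $\mathsf W_2\geq\mathsf W_1$, the lower bounds also hold in $\mathsf W_2$.

## 4 Conclusion

On the orthant, the exponent $4$ of [1] can be lowered to $5/4$ and no further, among the tunings of Definition 2.1 that do not depend on the weights. For $p\geq3$, adapting the tuning to typical weights gains exactly $1/(8p-4)$ in the exponent. Three questions remain.

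- Our compact examples grow logarithmically with $1/\varepsilon$. We have no lower bound on a single fixed compact body.
- We have not excluded cancellation between the two errors when the friction grows as $\varepsilon\to0$.
- The upper bounds use the product structure. Curved boundaries and gauge penalties are not covered.

## A Proofs of Theorems

The coordinates evolve independently. The $\mathsf W_1$ distance between product measures lies between the maximum and the sum of the coordinate distances. We therefore treat one coordinate until Section A.5.

Translate it so that the wall is at $0$ and the minimizer at $-1$. Put $\omega=\sqrt{a_i}/\lambda$, $\kappa=h\omega$ and $N=N_i$. To the right of the far wall, the gradient is
$$F(y)=y+1+\omega^2y_+ .$$
Let $z_k=(x_k,v_k)$ be the states just after the $\mathcal O$ steps. Then
$$z_k'=(x_k',v_k')=Sz_k,\qquad z_{k+1}=(x_k',\eta v_k'+\sigma\xi_k).$$
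The map $S$ and the output position $\vartheta(z)$ are as follows.

- For CBAOAB, $\vartheta=x+hv/2$, $v'=v-hF(\vartheta)$ and $x'=\vartheta+hv'/2$. The *force point* is $\vartheta$.
- For CABOBA, $x'=x+hv-h^2F(x)/2$, $v'=v-h(F(x)+F(x'))/2$ and $\vartheta=(x+x')/2$. The force points are $x$ and $x'$.

The map $S$ preserves area, and $\mathsf rS$ is an involution, where $\mathsf r(x,v)=(x,-v)$. Put $u=(x'-x)/h$, and let $\iota$ be the largest value of $h|F|$ at the force points. Then $u,v,v'$ differ from each other by at most $\iota$.

Define $H=v^2/2+\tilde U(x)$, where $\tilde U(-1)=0$ and $\tilde U'=F\cdot(1-h^2F'/4)^{\mp1}$. The upper sign is for CBAOAB. Direct substitution shows that $S$ conserves $H$ when $F$ is affine. Let $\Delta=H\circ S-H$ and
$$W_k=\sum_{j<k}\Delta(z_j)=H(z_k)-H(z_0)+\tfrac12\sum_{j<k}(v_j'^2-v_{j+1}^2).\tag{A.1}$$

We write $|z|_\omega=(\omega^2x^2+v^2)^{1/2}$. An event is *negligible* if its probability is $O(h^{100})$. Outside a negligible event, every sum of $j$ consecutive noise variables within $h^{-2}$ steps of time zero is at most $\Lambda\sqrt j$ in absolute value.

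In Sections A.1 and A.2 we take $R=\infty$, and assume that $\gamma/\omega$ and $\varrho:=\Lambda\sqrt{\gamma/\omega}$ are small. Then $\gamma h$ is small too. The constants there depend only on $\bar\kappa$, except where stated. For finite $R$ we use these results only on paths that avoid the far wall.

### A.1 Auxiliary results

Call a step *free* if $x,x'$ and its force points are all $\leq0$, and *inner* if they are all positive. Call it *entering* if $x\leq0$ and it is not free, and *leaving* if $x>0\geq x'$. On free steps the chain agrees with the *linear chain*, which has $F(y)=y+1$.

**Lemma A.1.** *These four types exhaust all steps, and $\Delta=0$ on free and inner steps. On an entering step,*
$$v>0,\qquad x\geq-2hv,\qquad |\Delta|\leq C(\kappa^2v^2+hv+h^2).$$
*If a step is not free and $x'\leq0$, the same three bounds hold with $(x',-v')$ in place of $(x,v)$.*

*Proof.* For CBAOAB, $x>0\geq\vartheta$ forces $v<0$ and $x'=(1-h^2/2)\vartheta+hv/2-h^2/2<0$. This gives the classification. On free and inner steps only one affine piece of $F$ is used.

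An entering step has either $x+hv/2>0$, or
$$0<x'=(1-h^2/2)x+h(1-s)v-h^2/2\quad\text{with } s\in\{0,h^2/4\}.$$
Both cases give $v>0$ and $x\geq-2hv$. All points of the step then lie within $Ch(v+h)$ of zero, so $h|F|\leq C(h+\kappa^2v)$ there. This bounds $\Delta$. For the last assertion, the step from $\mathsf rSz$ is entering and has energy error $-\Delta(z)$. ∎

**Lemma A.2.** *Let $k\leq8/(\gamma h)$ and $Y^*=\max_{j\leq k}\sqrt{1+H(z_j)}$. For $s\geq0$,*
$$\mathbb P\big(Y^*>C(\sqrt{1+H(z_0)}+s)\mid z_0\big)\leq e^{-s^2},\qquad \sum_{j<k}\iota_j\leq C\Big(Y^*+\sigma\Big|\sum_{j<k}\xi_j\Big|\Big).$$

*Proof.* For a large constant $A$, define
$$Y^2=\begin{cases}1+x^2+v^2+A^2v_+^2,&x\leq0,\\ 1+A(H-\tilde U(0)),&x>0.\end{cases}$$
Then $Y^2\asymp1+H$. Incoming, inner and outgoing states carry the decreasing weights $A^2$, $A$ and $1$. Lemma A.1 and $|Sz|_\omega\leq C(|z|_\omega+h)$ therefore give $Y(Sz)\leq(1+Ch)Y(z)$.

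The first two $v$-derivatives of $Y$ are bounded. Hence $Y(z_j)$ has drift at most $C\gamma hY(z_j)$, and its martingale increments are sub-Gaussian with variance proxy $C\gamma h$. The maximal inequality and Grönwall's lemma give the first bound.

The wall force has one sign, so $\iota_j\leq2(v_j-v_j')+ChY^*$. Summing with $v_{j+1}=\eta v_j'+\sigma\xi_j$ gives the second bound. ∎

We also need a virial identity. Let $\psi$ be Lipschitz, let $\Psi(x)=\int_0^x\psi$, and put $g=(1-\eta)/h\leq\gamma$. For $\Theta_\psi=\psi(x)v+g\Psi(x)$, the expected one-step increment is
$$\mathcal L\Theta_\psi=(\psi(x')-\psi(x))v'+\psi(x)(v'-v)+g\big[\Psi(x')-\Psi(x)-h\psi(x')v'\big].$$
If $\psi$ is nondecreasing, convexity of $\Psi$ gives
$$\mathcal L\Theta_\psi\geq\tfrac12(\psi(x')-\psi(x))u-C\iota\big(|\psi(x)|+|\psi(x')|\big),\tag{A.2}$$
and the first term is nonnegative. For $\psi(x)=x$ we write $\Theta$, and obtain
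$$\mathcal L\Theta=huv'+x(v'-v)+g\big[hx'(u-v')-h^2u^2/2\big].\tag{A.3}$$

Put $J_1=\lceil1/(\gamma h)\rceil$.

**Lemma A.3.** *In the variables $(X,v)=(\gamma x,v)$, fix compact sets*
$$\mathcal C\subset\{X<0\}\cup\{X=0,v<0\},\qquad \mathcal C'\subset\{X<0\}\cup\{X=0,v>0\}.$$
*Let $J_1\leq j\leq3J_1$. From any start in $\mathcal C$, the paths with $j$ free steps give $z_j$ a density at least $c\gamma$ on $\mathcal C'$, with respect to $dx\,dv$. Here $c$ depends on the two sets.*

*Proof.* In time $s=\gamma t$, the linear chain discretizes
$$dX=v\,ds,\qquad dv=-(v+\gamma^{-2}X+\gamma^{-1})\,ds+\sqrt2\,dB$$
with step $\gamma h$. Its endpoint thus has bounded mean and covariance comparable to the identity, uniformly in $\gamma\geq1$. So its density on $\mathcal C'$ is at least $c\gamma$. It remains to show that its bridge is free with probability at least $c$.

Join the endpoints by a curve $X(s)$ with bounded $C^3$ norm and the prescribed end velocities. By compactness there is $c_1>0$ such that we may require $X'\leq-c_1$ on an initial interval, $X'\geq c_1$ on a final interval, and $X\leq-c_1$ in between. The first two intervals may be empty.

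Discretize the control that produces this curve, and correct the $O(\gamma h)$ endpoint error. This gives noise values $\bar\xi$ that reach the endpoint exactly, with $|\bar\xi|^2\leq C$. Any path with the same endpoints, whose velocities are within a small constant of the controlled ones, is free.

This tube is a translate of a symmetric convex set. Its bridge probability is at least $e^{-|\bar\xi|^2/2}$ times the probability of that set under the centered bridge. By Anderson's inequality [14], adding an independent vector to a centered Gaussian cannot increase the probability of a symmetric convex set. So it suffices to bound the probability of the set for the unconditioned centered chain. Its velocities are at most $C\sigma\max_{k\leq j}|\sum_{i<k}\xi_i|$, and the Brownian small-ball estimate finishes the proof. ∎

### A.2 Collisions

Let $S_0$ be the map $S$ for the force $\omega^2y_+$, and put $n_0=\lceil2N\rceil+6\asymp1/\kappa$. A state is *in contact* if $x>0$, or if $v>0$ and $-2hv\leq x\leq0$.

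**Lemma A.4.** *If $z$ is in contact, then $|S_0^kz|_\omega\asymp|z|_\omega$ for $k\leq n_0$. At $S_0^{n_0}z$, both $\omega x$ and $v$ are at most $-c|z|_\omega$.*

*If moreover $x\leq0$, the final velocity is $-v\sqrt{\mathcal R}$, where $\mathcal R\asymp1$ and $|\mathcal R-1|\leq C\kappa^2\|N\|$. For fixed $v$ and $x$ uniform on $(-hv,0]$, we have $\operatorname{Var}\mathcal R\geq c\kappa^4\|N\|^2$.*

*Proof.* The maps $S_0^{\pm1}-\mathrm{Id}$ vanish at zero and are $C\kappa$-Lipschitz for $|\cdot|_\omega$. This gives the comparability.

Write $\kappa=2\sin(\theta/2)$, so that $N=\pi/\theta$. Successive force points satisfy $y_{j+1}-2y_j+y_{j-1}=-\kappa^2(y_j)_+$. Index them so that $y_{-1}\leq0<y_0$. Until the first return to $(-\infty,0]$, inclusive,
$$y_j=a\sin((j+s)\theta),\qquad a>0,\quad s\in(0,1].$$
Thus at most $\lceil N\rceil$ force points are positive. At least $N$ steps of uniform motion to the left follow before time $n_0$. Since $N\kappa\geq2$, the second assertion follows.

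Along the arc, $(y_{j+1}-y_j)^2+\kappa^2y_jy_{j+1}=a^2\sin^2\theta$. Define
$$B(s)=\sin^2\theta+\kappa^2\sin(s\theta)\sin((1-s)\theta)\quad\text{on }[0,1],$$
and extend it to an even function of period one. The squared incoming and outgoing speeds are $a^2B(s)/h^2$ and $a^2B(N-s)/h^2$. Hence $\mathcal R=B(s-N)/B(s)$. We have $B\asymp\kappa^2$ and $B'(s)=\kappa^2\theta\sin((1-2s)\theta)$ on $(0,1)$, which gives the bounds on $\mathcal R$.

The first Fourier coefficient of $\log B$ is
$$-\frac1\pi\int_0^{1/2}\frac{B'}{B}\sin(2\pi s)\,ds\leq-c\kappa^2 .$$
That of $\log\mathcal R$ is this number times $e^{-2\pi iN}-1$. So $\operatorname{Var}\log\mathcal R\geq c\kappa^4\|N\|^2$ for uniform $s$.

Finally, uniform $x$ makes $y_0/(y_0-y_{-1})$ uniform on $(0,1]$. The derivative of this ratio in $s$ is $\theta\sin\theta/B(s)\asymp1$. As $\mathcal R\asymp1$, the variance bound transfers. ∎

**Lemma A.5.** *There is a constant $A$ such that the following holds outside a negligible event, when $z_0$ is in contact and $V=|z_0|_\omega\geq A\varrho$. For $k\leq n_0$ we have $|z_k|_\omega\asymp V$. Also $x_{n_0}<0$ and $v_{n_0}\leq-cV$. If $x_0\leq0$ and $v_0\leq\Lambda$, then*
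$$|v_{n_0}+v_0\sqrt{\mathcal R}|\leq C\varrho,\qquad \big|W_{n_0}-\tfrac12v_0^2(\mathcal R-1)\big|\leq Cv_0\varrho .$$

*Proof.* We have $z_{k+1}=S_0z_k+(0,\sigma\xi_k)+e_k$, with $|e_k|_\omega\leq Ch(1+\gamma|z_k|_\omega)$. The partial sums of $\sigma\xi_k$ are $O(\varrho)$. Grönwall's lemma gives
$$|z_k-S_0^kz_0|_\omega\leq C(\varrho+\gamma V/\omega),\qquad k\leq n_0.$$
With Lemma A.4, this proves everything except the bound on $W_{n_0}$.

For that bound use (A.1). The two potential energies differ by $O(V/\omega)$. The last sum in (A.1) equals
$$\frac{\sigma^2}2\sum_j(v_j'^2-\xi_j^2)-\eta\sigma\sum_jv_j'\xi_j .$$
Its first part is $O(\gamma V^2/\omega+\varrho^2)$. Its second part, stopped when $|v_j'|$ exceeds $CV$, is a sub-Gaussian martingale with variance proxy $CV^2\gamma/\omega$. All these terms are $O(V\varrho)$ outside a negligible event. ∎

### A.3 Proof of Theorem 3.1

Put $\varepsilon=\mathsf b+\lambda$, so that $h\leq2\varepsilon$. Since $\mathsf D\leq4$, we may assume that $\gamma^4\Lambda^3\varepsilon$ is smaller than any prescribed constant. This implies all the smallness conditions used below.

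**Step 1: A stationary chain and its tails.** Let $\tilde x=x$ for CBAOAB, and $\tilde x=x-h^2F(x)/4$ for CABOBA. This change of variable is bi-Lipschitz, and
$$\vartheta(z_1)+\eta\vartheta(z_0)=(1+\eta)\tilde x_1+h\sigma\xi_0/2,\qquad hv_1/2=\vartheta(z_1)-\tilde x_1.\tag{A.4}$$
Since $\mathsf b<\infty$, the laws of $z_k$ are tight. The chain is Feller, so a limit of Cesàro averages is an invariant law $\pi$. By convexity and lower semicontinuity, its output law is within $\mathsf b$ of $\nu$ in $\mathsf W_1$. From now on $(z_k)_{k\in\mathbb Z}$ is stationary with law $\pi$.

We claim that, for suitable constants $C_1,C_2$,
$$\pi(\mathcal G^c)\leq C\varepsilon\Lambda,\qquad \mathcal G=\{|x|\leq C_1\Lambda,\ |v|+\omega x_+\leq C_2\gamma\Lambda\}.\tag{A.5}$$
First, $\mathbb P(|\vartheta|>\Lambda)\leq C\varepsilon$. By (A.4), $|x|+h|v|\leq C_1\Lambda$ except with probability $C\varepsilon$.

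Next consider a state with $|x|\leq C_1\Lambda$ and $V\leq|v|\leq2V$, where $V\leq C_1\Lambda/h$. Suppose that either $x\leq0$ and $V\geq A_0\gamma\Lambda$, or $V\geq A_0\omega\Lambda$. Follow the path for $\lceil8C_1\Lambda/(hV)\rceil$ steps, forward if $v<0$ and backward if $v>0$.

In the first case these steps are free as long as the velocity keeps its sign. In the second case the force is $O(\omega^2\Lambda)$. Outside a negligible event, the velocity therefore changes by at most $C(\gamma\Lambda+\Lambda^2/V)$, respectively $C(\gamma\Lambda+\omega^2\Lambda^2/V)$. For large $A_0$ this is less than $V/2$.

So the path stays in $|x|\leq C\Lambda$ and ends with $x<-C_1\Lambda$, which has probability at most $C\varepsilon$. There are $O(\Lambda)$ dyadic values of $V$, so these states have total mass at most $C\varepsilon\Lambda$.

The remaining states of $\mathcal G^c$ have $x>0$ and $C_2\gamma\Lambda/2\leq|z|_\omega\leq C\omega\Lambda$. For large $C_2$, Lemma A.5 carries them in $n_0$ steps into the states already treated. This proves (A.5).

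Let $J=4J_1$, and define $\mathcal G^+$ like $\mathcal G$ with larger constants. Let $\mathcal E$ be the event that $z_0\in\mathcal G$ and $z_k,z_k'\in\mathcal G^+$ for all $0\leq k\leq J$. By Lemma A.2, $\mathcal E$ differs from $\{z_0\in\mathcal G\}$ by a negligible event. We use two consequences.

- If $|\chi|\leq K$ on $\mathcal G^+$, then $\mathbb E[\mathbf 1_{\mathcal E}\chi(z_k)]=\pi(\chi\mathbf 1_{\mathcal G^+})+O(K\varepsilon\Lambda)$.
- The martingales below have expectation $O(h^{10})$ on $\mathcal E$. To see this, stop them on leaving $\mathcal G^+$ and apply Cauchy–Schwarz.

**Step 2: The kinetic energy is nearly correct.** On $\mathcal E$, the wall force acts only when $|x|\leq C\gamma\Lambda/\omega$. So (A.3) gives
$$\mathcal L\Theta=h\big(v'^2-x(x+1)\big)+O(\lambda\gamma\Lambda\,\iota+\gamma^3h^2\Lambda^2).$$
We have $|\Theta|\leq C\gamma\Lambda^2$ on $\mathcal G^+$, and $\mathbb E[\mathbf 1_{\mathcal E}\sum_{k<J}\iota_k]\leq C\gamma\Lambda$ by Lemma A.2.

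Integration by parts gives $\nu(x(x+1))=1+O(h^{10})$. Truncate this test function at $|x|=C\Lambda$, and use $|x-\vartheta|\leq Ch\gamma\Lambda$ on $\mathcal G^+$. This yields
$$\mathbb E[\mathbf 1_{\mathcal E}(x_k(x_k+1)-1)]=O(\gamma\varepsilon\Lambda^3).$$
Summing the increments of $\Theta$, with $hJ\asymp1/\gamma$, we obtain
$$h\sum_{k<J}\mathbb E[\mathbf 1_{\mathcal E}(v_k'^2-1)]=O(\gamma^2\varepsilon\Lambda^3).\tag{A.6}$$

**Step 3: Little entropy is produced.** Since $\partial x'/\partial v\asymp h$, the two-step kernel has a positive density bounded by $C/(\sigma^2h)$. So $\pi$ has a density $\rho$ with $0<\rho\leq Ch^{-2}$.

Let $o(v,w)$ be the transition density of the $\mathcal O$ step. A path has density $\rho(z_0)\prod_ko(v_k',v_{k+1})$. Because $S$ preserves area, $\rho(z_J)\prod_ko(v_{k+1},v_k')$ is also a probability density on paths. The logarithm of their ratio is
$$\Xi=\log\frac{\rho(z_0)}{\rho(z_J)}+\frac12\sum_{k<J}(v_k'^2-v_{k+1}^2)=\ell(z_0)-\ell(z_J)+W_J,\tag{A.7}$$
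where $\ell=\log\rho+H$. In particular $\mathbb Ee^{-\Xi}=1$.

We have $\log\rho\leq C\Lambda$ and $\pi(\mathcal G^+\cap\{\log\rho<-s\})\leq C\gamma\Lambda^2e^{-s}$. By stationarity, the logarithmic term in (A.7) thus has expectation $O(\varepsilon\Lambda^2)$ on $\mathcal E$.

The conditional mean of $v_k'^2-v_{k+1}^2$ is $\sigma^2(v_k'^2-1)$, and $\sigma^2\leq2\gamma h$. So (A.6) gives $\mathbb E[\mathbf 1_{\mathcal E}\Xi]\leq C\gamma^3\varepsilon\Lambda^3$. Now use $t+e^{-t}-1\geq c\min(t^2,1)$ and $\mathbb E[\mathbf 1_{\mathcal E}(e^{-\Xi}-1)]\leq\mathbb P(\mathcal E^c)$. We get
$$\mathbb E\min(\Xi^2,1)\leq C\gamma^3\varepsilon\Lambda^3.\tag{A.8}$$

**Step 4: Moderate speeds near the wall.** Let $I=[-3/\gamma,-1/\gamma]$. Test the output law against a bump function supported in the middle half of $I$. With (A.5), this gives $\pi(x\in I)\geq c/\gamma$.

Apply (A.2) with $\psi=-1$ to the left of $-4/\gamma$, $\psi=0$ to the right of $-1/(2\gamma)$, and $\psi$ linear in between. On $\mathcal E$, steps that meet the support of $\psi$ are free. Also $\mathbb E[\mathbf 1_{\mathcal E}|x_k|]\leq C$, and $|\Theta_\psi|\leq C\gamma\Lambda$ on $\mathcal G^+$. Therefore
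$$\sum_{k<J}\mathbb E\big[\mathbf 1_{\mathcal E}(\psi(x_k')-\psi(x_k))u_k\big]\leq C/\gamma .$$
When $x_k\in I$ and $|v_k|>C_3\geq1$, the summand is at least $c\gamma hC_3^2$ on $\mathcal E$. For large $C_3$, the set $\mathcal S=I\times[-C_3,C_3]$ thus has $\pi(\mathcal S)\geq c/\gamma$.

**Step 5: Collisions produce entropy.** Let $\mathcal F=\{1\leq v\leq2,\ -hv<x\leq0\}$, which has area $3h/2$. For $J_1\leq j\leq2J_1$, consider paths with the following properties.

1. They start in $\mathcal S$ and reach $z_j\in\mathcal F$ by free steps.
2. Their next $n_0$ steps avoid the negligible event of Lemma A.5.
3. Their remaining steps are free and end in $\mathcal S$.

Their first entering step has index $j$ or $j+1$, so each path is counted for at most two values of $j$. On these paths, $|W_J-w(z_j)|\leq C\varrho$, where $w=v^2(\mathcal R-1)/2$. Applying Lemma A.3 to both flights gives
$$\mathbb E\min(\Xi^2,1)\geq cJ_1\gamma^2\int_{\mathcal S}\!\pi(dz_0)\int_{\mathcal S}\!dz_J\int_{\mathcal F}\!\min\Big(\big(|\ell(z_0)-\ell(z_J)+w(z)|-C\varrho\big)_+^2,1\Big)dz .$$

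By Lemma A.4, $w$ is bounded on $\mathcal F$ and has variance at least $c\kappa^4\|N\|^2$ under the uniform law. Whatever the value of $\ell(z_0)-\ell(z_J)$, the inner integral is therefore at least $ch(\kappa^4\|N\|^2-C\varrho^2)$. The set $\mathcal S$ has area $\asymp1/\gamma$, so
$$\mathbb E\min(\Xi^2,1)\geq\frac c\gamma\big(\kappa^4\|N\|^2-C\varrho^2\big).$$
Compare this with (A.8), and use $\varrho^2\leq\gamma\varepsilon\Lambda^2$. We obtain $\kappa^4\|N\|^2\leq C\gamma^4\varepsilon\Lambda^3$ for every coordinate. ∎

### A.4 Proof of Theorem 3.2

Constants may now depend on $\gamma$. Let $P$ be the transition kernel of $(z_k)$.

**Step 1: Mixing.** This step does not use the smallness of $\varrho$. Let $\chi=v|v|\mathbf 1_{x\leq0}$. By Lemma A.1, $S$ decreases $\chi$ by at least $v^2$ on entering steps, and by $v'^2$ on leaving steps. On other steps, and in expectation under $\mathcal O$, it changes by $O(h(1+H))$. Also, (A.3) gives
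$$\mathcal L\Theta=h(v^2-xF(x))+O\big(h\kappa(1+H)\big),\qquad xF(x)\geq c\tilde U(x)-C .$$

Put $\mathcal V=1+H+C_4\kappa^2\chi+\zeta\Theta$, with $C_4$ large and $\zeta$ small. The term in $\chi$ absorbs the quadratic part of $\Delta$ in Lemma A.1. The linear part is absorbed by Young's inequality. For small $\kappa$ we obtain
$$\mathcal V\asymp1+H,\qquad P\mathcal V\leq(1-ch)\mathcal V+Ch .$$

Now start in a fixed sublevel set of $H$. Shift the first $\lceil1/h\rceil$ noise variables by $-\beta h/\sigma$, a shift of squared norm $O(\beta^2)$. Over this time, a leftward kick moves the later positions of the linear chain to the left. The wall gives only leftward kicks. So for large $\beta$, the final position is below $-1$ with probability at least $3/4$.

The shift adds only $O(\beta h)$ to the drift in the proof of Lemma A.2. So the final energy is bounded with probability at least $3/4$. By the Cameron–Martin formula, the unshifted chain reaches a fixed compact subset of $\{x\leq-1\}$ with probability at least $c$. Lemma A.3 then gives a uniform minorization of $P^{\lceil1/h\rceil+J_1}$ on the sublevel set.

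Harris' theorem [15] states that a geometric drift condition, together with minorization on a sufficiently large sublevel set, gives a unique invariant law $\pi$ and geometric convergence in the $\mathcal V$-weighted norm. Its constants depend only on those in the two conditions. Hence $\pi(H)\leq C$, and
$$|P^k\phi-\pi\phi|\leq Ce^{-ckh}(1+H)\qquad\text{whenever }|\phi|\leq1+H.\tag{A.9}$$

In particular first moments are bounded. So we may assume from now on that $\Lambda^5(\lambda+\mathsf D)\leq1$. Otherwise (a) is immediate, and (b) follows from Theorem 3.1. Put $\delta=\Lambda\sqrt{\mathsf D}+\varrho$. Then $\delta\Lambda\leq C\Lambda^{-1/2}$.

**Step 2: The bias as an integral over collisions.** Let $\phi=\phi(x)$ be Lipschitz, and put $\bar\phi=\phi-\pi\phi$. Let $\Phi=h\sum_{k\geq0}P^k\bar\phi$, and let $\bar\Phi$ be its average under an $\mathcal O$ step. Then
$$\Phi=h\bar\phi+\bar\Phi\circ S.\tag{A.10}$$
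Choose $m$ with $|\Phi|\leq m(1+H)$. If $\phi$ is $1$-Lipschitz, (A.9) allows $m=C$.

Let $\mu$ be the probability law proportional to $e^{-H}\mathbf 1_{x\leq0}$. It is preserved by $\mathcal O$ and by $\mathsf r$. Its position marginal is within $O(h^2)$ of $\nu$, in both $\mathsf W_1$ and total variation. Integrate (A.10) against $\mu$. The free steps cancel, because $\mathsf rS$ preserves $\mu$ on them. What remains is
$$h(\pi\phi-\mu\phi)=\int_{\text{entering}}\big[\bar\Phi(Sz)-\bar\Phi(\mathsf rz)\big]\,d\mu(z).$$

Let $\mathbb M$ be the path measure started from $\mu$ restricted to entering states. By Lemma A.1, the initial speed $V=v_0$ has density at most $ChVe^{-V^2/2}$ under $\mathbb M$. Let $T$ be the first $k\geq0$ with $x_k'\leq0$, and put $G=\bar\Phi(z'_{T\wedge n_0})-\bar\Phi(\mathsf rz_0)$. Optional stopping in (A.10) gives
$$\pi\phi-\mu\phi=\mathbb M\Big[\sum_{k=1}^{T\wedge n_0}\bar\phi(x_k)\Big]+\frac1h\mathbb M[G].\tag{A.11}$$

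**Step 3: Cancellation by time reversal.** Let $\phi$ be $1$-Lipschitz. The first term of (A.11) is $O(hn_0)=O(\lambda)$.

Put $V'=-v_T'$ and $W=W_{T+1}$. For large constants $A$ and $C_5$, call an excursion *good* if $T\leq n_0$ and
$$V,V'\in[A\varrho,\Lambda],\qquad \tfrac12\leq\frac{V'}V\leq2,\qquad |V-V'|\leq C_5\delta,\qquad |W|\leq C_5\delta(V+V').$$

If $2A\varrho\leq V\leq\Lambda/2$, the excursion is good outside a negligible event. Indeed, Lemmas A.1 and A.5 give $T<n_0$ and $V'\asymp V$. The later steps up to time $n_0$ are then free, and change the velocity by $O(\varrho)$. So $W=W_{n_0}$ and $V'=-v_{n_0}+O(\varrho)$, and Lemmas A.4 and A.5 give the required bounds.

Speeds below $2A\varrho$ have $\mathbb M$-measure $O(h\varrho^2)$. Large speeds and negligible events are controlled by the Gaussian moments from Lemma A.2. So excursions that are not good contribute $O(mh\varrho^2+h^{10})$ to $\mathbb M[G]$.

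Reverse an excursion and flip its velocities. This exchanges $V$ and $V'$, changes the signs of $W$ and $G$, and preserves the good set. By area preservation and (A.1), it multiplies the density of $\mathbb M$ by $e^{-W}$. Hence
$$\mathbb M[G;\text{good}]=\tfrac12\,\mathbb M[(1-e^{-W})G;\text{good}].\tag{A.12}$$

On a good excursion, both $z_T'$ and $\mathsf rz_0$ lie in $[-4hV,0]\times[-2V,-V/2]$. Put $V_*=\min(V,1)$, $t=c(V_*/\Lambda)^2$ and $j=\lfloor t/h\rfloor$. Since $V_*\geq A\varrho$, the integer $j$ is large. From any state $z$ in this rectangle, the velocity stays below $-V/4$ for $j$ steps, outside a negligible event. So in
$$\bar\Phi(z)=h\sum_{k=1}^{j-1}\mathbb E\bar\phi(x_k)+\mathbb E\Phi(z_j),\qquad z_0'=z,\tag{A.13}$$
we may use the linear chain, at a cost of $O(h^{10})$.

The sum in (A.13) is then $C$-Lipschitz in $z$. The vector $z_j$ is Gaussian, with covariance comparable to $\operatorname{diag}(t^3,t)$. Its laws from the two starting states differ in total variation by at most $C(\delta t^{-1/2}+hVt^{-3/2})$. Also $|\Phi(z_j)|\leq Cm\Lambda^2$ outside a negligible event. Therefore
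$$|G|\leq Cm\Big(\frac{\Lambda^3\delta}{V_*}+\frac{\Lambda^5hV}{V_*^3}\Big)+Ch.\tag{A.14}$$
Insert this and $|1-e^{-W}|\leq C\delta V$ into (A.12), and integrate over $V$. We obtain
$$|\mathbb M[G]|/h\leq Cm\Lambda^5(\lambda+\mathsf D)+C\delta h.\tag{A.15}$$

The initial state has $\mathbb EH(z_0)\leq C$, and $\mathbb E|\vartheta(z_k)-x_k|\leq Ch$. So (A.9), (A.11), (A.15) and Kantorovich duality prove part (a).

**Step 4: The two errors do not cancel.** If $\mathsf D>\Lambda^4\lambda$, part (b) follows from Theorem 3.1. Assume then that $\mathsf D\leq\Lambda^4\lambda$. Put $L=\Lambda^{-30}$ and $\phi(x)=\varphi(x/L)$. Here $\varphi$ is smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$.

We bound the expected time spent in $\{x>-L\}$ during $\lceil1/h\rceil$ steps from a state $z$. Put $s=L^{1/3}$ and $K=1+H(z)$. There are three contributions, each estimated with Lemma A.2.

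- Apply (A.2) with $\psi=(x+2L)_+\leq CL\sqrt{1+H}$. The time with $x>-L$ and $|u|\geq s$ is at most $CKL/s^2$.
- The map $S$ lowers $\sqrt{v^2+s^2}$ by at most $\iota$. The expected change of this function under $\mathcal O$ is at least $(ch/s)\mathbf 1_{|v'|\leq2s}-Ch|v'|$, since $\sigma\leq s$. So the time with $|v'|\leq2s$ is at most $CKs$.
- The time with $\iota\geq s$ is at most $CKh/s$.

These cases cover $\{x>-L\}$, and their total is at most $CKL^{1/3}$. So $\pi\phi\leq CL^{1/3}$. Use this estimate up to time $C\log(1/L)$, and (A.9) afterwards. It follows that we may take $m=CL^{1/3}\log(1/L)$.

The bound (A.14) holds with this $m$. Indeed, the flight in (A.13) meets the support of $\phi'$ only up to time $\min(t,CL/V)$. So the sum in (A.13) has $x$-derivative $O(1/V)$. Its $v$-derivative is $O(\min(t,L/V)^2/L)=O(L^{2/3}/V)$. Thus (A.15) holds, and its right side is $o(\lambda)$.

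In the wall, $\bar\phi\geq1/2$. Good excursions with $V\in[1,2]$ have $\mathbb M$-measure at least $ch$. They last at least $c/\kappa$ steps, since each impulse is $O(\kappa)$. So (A.11) gives $\pi\phi-\mu\phi\geq c\lambda$.

Finally, $x+x'-2\vartheta$ is either $0$ or $-h^2F(\vartheta)/2$, and $\phi'F=O(1/L)$. Expanding $\phi(x)+\phi(x')$ around $\vartheta$ gives
$$|\mathbb E_\pi\phi(\vartheta)-\pi\phi|\leq Ch^2/L^2=o(\lambda).$$
Since $\phi$ is $C/L$-Lipschitz, $\mathsf b\geq cL\lambda\geq c\Lambda^{-34}(\lambda+\mathsf D)$. ∎

### A.5 Proofs of the corollaries

**Preliminaries.** In each coordinate, $\nu^\lambda$ puts mass $\asymp\min(\lambda,1)$ outside the interval, and is proportional to $\nu$ inside. Testing against a fixed interior bump, and transporting the outside mass, gives
$$c\min(\lambda,1)\leq\mathsf W_1(\nu^\lambda,\nu)\leq Cp\lambda,\tag{A.16}$$
uniformly in $R$.

Next, as long as the chain stays within $1/2$ of its start, the force is at most $1$. Summation by parts bounds its displacement up to step $n$ by
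$$Ch\min\Big(n,\frac1{1-\eta}\Big)\Big(|v_{\rm init}|+nh+\sigma\max_{k\leq n}\Big|\sum_{j<k}\xi_j\Big|\Big).$$
If $nh^2\leq c(1-\eta)$, this is below $1/100$ with probability at least $9/10$. The error is then bounded below by a constant. So a small error at step $n$ requires
$$n\geq c\min(\gamma/h,\,h^{-2}).\tag{A.17}$$

**Lower bounds.** For an $\varepsilon$-accurate tuning, $\mathsf b\leq\varepsilon$, and (A.16) gives $h\leq2\lambda\leq C\varepsilon$. If $h<\varepsilon^2$, then (A.17) gives $n\geq c\varepsilon^{-2}$. Otherwise $\Lambda\leq2\log(1/\varepsilon)$, and Theorem 3.1 gives $\mathsf D\leq C\gamma^4\varepsilon\Lambda^3$. Suppose that
$$\mathsf D\geq c(h/\lambda)^\beta/\Lambda^2\qquad\text{for some }\beta\geq4.\tag{A.18}$$
Then $h\leq C\gamma\varepsilon(\varepsilon\Lambda^5)^{1/\beta}$, and (A.17) gives $n=\widetilde\Omega(\varepsilon^{-1-1/\beta})$.

For Corollary 3.1, let $a_1$ range over $[1,4]$. Then $N_1>1$ varies continuously by a factor of at least two, so it takes a half-integer value. For that weight, (A.18) holds with $\beta=4$.

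For Corollary 3.2, put $t=\pi/\kappa_1$, so that $N_i=t\alpha_i+O(1/t)$. If $t'$ is the integer nearest to $t$, then
$$\|t'\alpha_i\|\leq\|N_i\|+2\|N_1\|+C/t .$$
Since $p\geq3$, condition 1 of Assumption 2.3 gives $\max_i\|N_i\|\geq c\,t^{-1/(p-1)}/\log(2t)$ for large $t$. For bounded $t$, condition 2 shows that $\max_i\|N_i\|$ never vanishes, so it is bounded below by compactness. Thus (A.18) holds with $\beta=4+2/(p-1)$, and $1+1/\beta=(5p-3)/(4p-2)$.

For Corollary 3.3 we may again assume $h\geq\varepsilon^2$, so that $\lambda\leq\Lambda^{-70}$ for small $\varepsilon$. Theorem 3.1 and (A.18) force $h/\lambda\leq\kappa_0$. Theorem 3.2(b) then gives $\lambda+\mathsf D\leq C\varepsilon\Lambda^{34}$. We conclude from (A.17) and (A.18) as before.

**Upper bounds.** Take $\gamma=2$, $\lambda=\varepsilon/\log^6(1/\varepsilon)$ and $n=\lceil Ch^{-1}\log(1/\varepsilon)\rceil$. By Theorem 3.2(a) and (A.16), it suffices to choose $h\geq\varepsilon^2$ with $h/\lambda\leq\kappa_0$ and $\mathsf D\leq C\lambda$. The choice $h=\lambda^{5/4}$ works for all weights, which proves Corollary 3.1(b).

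For Corollary 3.2(b), let $\beta=4+2/(p-1)$ and $t_*=\lambda^{-1/\beta}\log^{p-1}(1/\varepsilon)$. Dirichlet's theorem gives an integer $1\leq t\leq t_*$ with $\max_i\|t\alpha_i\|\leq Ct_*^{-1/(p-1)}$. Condition 1 of Assumption 2.3 forces $t\geq c\lambda^{-1/\beta}$. Choose $h$ so that $\kappa_1=\pi/t$. Then $\mathsf D\leq Ct^{-\beta}\leq C\lambda$, and
$$n=\widetilde O(t_*/\lambda)=\widetilde O\big(\varepsilon^{-(5p-3)/(4p-2)}\big).\qquad ∎$$
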